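\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Od}{\mathcal{O}_d(\mathbb{R})}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Rates for ICA and Causal Inference\\ via Wasserstein Distances to the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

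\begin{document}
\maketitle

\begin{abstract}
The squared $2$-Wasserstein distance to the standard Gaussian is a tuning-free criterion for Independent Component Analysis (ICA) and for linear causal discovery. With $n$ observations in dimension $d$, the empirical ICA objective is known to converge uniformly at rate $d^{5/4}n^{-1/4}$, up to logarithms, given more than four moments. We determine the exact worst-case rate. Apart from a shift that does not depend on the unmixing matrix, it is $d^{3/2}n^{-1/2}$ under any moment of order above two, and $d^{3/2}n^{-1/2}\sqrt{\log(en/d)}$ under finite variance alone. We then show that the global maximizer estimates the unmixing matrix at the minimax rate $d/\sqrt n$, with no condition on densities, cumulants, or moments beyond the variance. We also obtain its limit law for all identifiable sources with four moments, and prove that it is exact with probability tending to one if and only if at most one source is atomless. For causal orders, we obtain the rate $d^{3/2}n^{-1/2}$ with fourth moments in place of sub-Gaussian tails.
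\end{abstract}

\section*{Introduction}

Independent component analysis \citep{comon} and causal discovery in linear non-Gaussian acyclic models \citep{shimizu} both look for a linear change of coordinates that makes the data independent. A common strategy is to make the new coordinates as far from Gaussian as possible. \citet{lah} and \citet{jha} measure this by the squared $2$-Wasserstein distance to $\N(0,1)$. The criterion is computed by sorting, and its population maximizers are the correct ones whenever the model is identifiable and the variances are finite.

The statistical guarantees are less complete. \citet{lah} bound the uniform error of the empirical objective by
\begin{equation}\label{eq:old}
C_p(P)\,d\,(d/n)^{1/4}\log(2n+1)^{1/p+1/4},
\end{equation}
where $p>4$ and $C_p(P)$ depends on $\E\|X\|^p$, and hence implicitly on $d$. They deduce that the estimated unmixing matrix is consistent, and leave its rate open. The exponent $1/4$ comes from the Wasserstein distance between the empirical and the true distribution, which can be that large.

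\bigbreak

This paper avoids that distance. We write the objective as a sum of seminorms of the rows of the unmixing matrix, and split each seminorm into a central part and a tail. The central part converges at the parametric rate together with its subgradients. The tail is controlled by orthogonality and convexity.

\paragraph{Main Contributions.}
We replace~\eqref{eq:old} by $d\,(d/n)^{1/2}$, with no logarithm and a dimension-free constant. Once an irrelevant shift is removed, this holds for every $p>2$, and $p=2$ costs a factor $\sqrt{\log(en/d)}$ (Theorem~\ref{thm:uniform}). We prove the rate $d/\sqrt n$ for the estimator itself under finite variance (Theorem~\ref{thm:recovery}). None of these three rates can be improved (Theorem~\ref{thm:lower}). In fixed dimension, we find the limit law of the estimator without assuming a density (Theorem~\ref{thm:clt}) and characterize exact recovery (Theorem~\ref{thm:exact}). Finally, we carry the faster rate over to causal orders (Theorem~\ref{thm:causal}).

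\section{Related Work}

The strict subadditivity behind the criterion goes back to \citet{js}. Its empirical version is the normality statistic of \citet{delbarrio}, and ICA contrasts based on order statistics were studied by \citet{pham}. Rank-based ICA estimators with asymptotic guarantees under regular densities appear in \citet{ip} and \citet{hallin}. In growing dimension, \citet{ay} obtain minimax rates for ICA with a different estimator, assuming more than eight moments and excess kurtoses bounded away from zero.

The max-sliced $2$-Wasserstein error of an empirical measure can be of order $(d/n)^{1/4}$ \citep{bm}, so the proof of~\eqref{eq:old} cannot give a better exponent. That a transport cost may converge faster than the underlying measure is known in other settings \citep{chizat}. \citet{boedihardjo} proves parametric rates for the max-sliced $1$-Wasserstein distance. Together with identity~\eqref{eq:reduction} below, his bound would give our rate for $p>2$ up to a factor $\sqrt{\log n}$. Even the sharp uniform rate, combined with a quadratic margin, gives only $n^{-1/4}$ for the unmixing matrix, so Theorem~\ref{thm:recovery} needs a separate argument.

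\bigbreak

The closest results on the estimator are in the revised version of \citet{jha}. For a single standardized projection in fixed dimension, they prove that a \emph{local} maximizer near a source is asymptotically normal when that source has a smooth density with finite Fisher information. The functionals $m_j$ and $J_j$ below already appear in their variance. They also give a quadratic margin for strongly log-concave sources, show that an atom creates a kink in the population contrast, and sketch why the empirical contrast then has a local maximum exactly at the source. Our results concern \emph{global} maximizers over the orthogonal group and use no smoothness.

Several tools are borrowed. Bounding a convolution deficit by the fluctuations of a martingale embedding follows \citet{em} and \citet{emz}. The Gaussian smoothing in Lemma~\ref{lem:half}(iii) is the PAC-Bayesian device used by \citet{oliveira}. Lemma~\ref{lem:local} is a version, for irregular laws, of the asymptotic linearity of rank statistics \citep{jureckova,jaeckel}.

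\section{Optimal Transport Preliminaries}

We write $\Wass_p$ for the $p$-Wasserstein distance, $Z$ for a standard Gaussian variable, and $\Phi,\phi$ for its distribution function and density. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$. Their values may change from line to line. We abbreviate $\int f\,dP$ to $Pf$.

\begin{definition}[Maximal Covariance with a Score]
A score is an odd, continuous, nondecreasing function $h$ with $\|h\|^2:=\E[h(Z)^2]<\infty$. For a square-integrable variable $Y$ with distribution function $H$ and quantile function $Q$, let
\begin{equation}\label{eq:m}
m^h(Y):=\int_0^1Q(u)\,h(\Phi^{-1}(u))\,du=\int_\R\U_h(H(y))\,dy,\qquad \U_h(u):=\int_u^1h(\Phi^{-1}(v))\,dv .
\end{equation}
We omit $h$ when it is the identity. In particular, $\U=\phi\circ\Phi^{-1}$.
\end{definition}

The two integrals agree by Fubini's theorem. The function $\U_h$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Since monotone couplings are optimal, $m^h(Y)$ is the maximum of $\E[Yh(Z)]$ over all couplings of $Y$ and $Z$. Hence
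\begin{equation}\label{eq:basic}
0\le m^h(Y)\le\|h\|\,\E[Y^2]^{1/2},\qquad \Wass_2(Y,\N(0,1))^2=\E[Y^2]+1-2m(Y).
\end{equation}
An optimal coupling is $Z=\Phi^{-1}((1-\xi)H(Y-)+\xi H(Y))$, where $\xi$ is uniform on $[0,1]$ and independent of everything else. Averaging $h(Z)$ over $\xi$ gives $\zeta(Y)$, where
\begin{equation}\label{eq:zeta}
\zeta(y):=\int_0^1h\circ\Phi^{-1}\bigl((1-s)H(y-)+sH(y)\bigr)\,ds .
\end{equation}
Thus $\E\zeta(Y)=0$, $\E[\zeta(Y)^2]\le\|h\|^2$, and every square-integrable $Y'$ on the same space satisfies
\begin{equation}\label{eq:subgradient}
m^h(Y')\ge\E[Y'\zeta(Y)],\qquad\text{with equality if }Y'=Y.
\end{equation}
It follows that $m^h$ is a seminorm with subgradient $\zeta(Y)$ at $Y$, and that adding an independent variable to $Y$ cannot decrease $m^h(Y)$.

\begin{definition}[Central and Tail Scores]\label{def:split}
For a level $R\ge0$, let $\chi$ be the odd function with $\chi'(z)=\min\{1,(R+1-|z|)_+\}$, and let $\tau(z):=z-\chi(z)$.
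\end{definition}

Both are scores, and $m=m^\chi+m^\tau$. As $|\tau(z)|\le(|z|-R)_+$, we have
\begin{equation}\label{eq:split}
|\chi|\le R+1,\qquad \|\tau\|^2\le2\int_0^\infty x^2\phi(R+x)\,dx\le e^{-R^2/2}.
\end{equation}

\section{Optimal Transport ICA}

\subsection{Non-Gaussian Orthogonal Model}

We work in the model of \citet{lah}. Let $d\ge2$ and $X=(W^\star)^{-1}S$, where $W^\star$ belongs to the orthogonal group $\Od$, and let $P$ be the law of $X$.

\begin{assumption}[Source Standardization]\label{ass:std}
The sources $S_1,\dots,S_d$ are independent, with mean zero and variance one.
\end{assumption}

\begin{assumption}[Non-Gaussianity at Level $\kappa$]\label{ass:ng}
For some $\kappa\in(0,1]$, all sources but at most one satisfy $\inf_{s\ge0}\Wass_1(S_k,\N(0,s^2))\ge\kappa$.
\end{assumption}

The infimum is attained, so it is positive for every non-Gaussian source. Assumption~\ref{ass:ng} therefore holds for some $\kappa$ exactly when at most one source is Gaussian. Higher moments, when needed, are measured by
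\[
M_p:=\sup_{\|\theta\|=1}\E\bigl[|\theta^\top S|^p\bigr]^{1/p},\qquad p\ge2 .
\]
Clearly $M_p^p\le\E\|X\|^p$. By the Marcinkiewicz--Zygmund inequality, also $M_p^p\le C_p\max_k\E|S_k|^p$, whatever the dimension.

\subsection{Optimal Transport-Based Identifiability}

Let $W_j$ be the $j$-th row of $W$, and write $m^h(\theta):=m^h(\theta^\top X)$.

\begin{definition}[Oracle Objective and Recovery Error]
For $W\in\Od$, let
\[
F(W):=\sum_{j=1}^d\Wass_2\bigl((WX)_j,\N(0,1)\bigr)^2,\qquad \rho(W):=\min_M\|W(W^\star)^{-1}-M\|_F,
\]
where $M$ ranges over the signed permutation matrices.
\end{definition}

By~\eqref{eq:basic}, $F(W)=2d-2\sum_jm(W_j)$. The identifiability theorem of \citet{lah} states that, under the two assumptions above, $W$ maximizes $F$ if and only if $\rho(W)=0$. We need to know that the central score already separates the sources, at a level $R$ that depends neither on $n$ nor on $d$.

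\begin{lemma}[Identifiability by the Central Score]\label{lem:margin}
Under Assumptions~\ref{ass:std} and~\ref{ass:ng}, let $\epsilon:=c\kappa^6$ and $R:=\sqrt{8\log(C/\epsilon)}$, for suitable universal constants. Then $\|\tau\|\le\epsilon$ and
\[
\forall W\in\Od,\qquad \sum_{j=1}^dm^\chi(W_j)-\sum_{j=1}^dm^\chi(W_j^\star)\ge2\epsilon\,\rho(W)^2 .
\]
\end{lemma}

Appendix~\ref{pf:margin} contains the proof.

\subsection{Empirical Estimation}

Let $P_n$ be the empirical measure of independent observations $X^{(1)},\dots,X^{(n)}$ from $P$, and set $\Delta:=d/n$. Define $\widehat F_n$ and $\hm^h$ as $F$ and $m^h$, with $P_n$ in place of $P$. The estimator $\widehat W_n$ is any measurable maximizer of $\widehat F_n$ over $\Od$. In terms of the order statistics $y_{(1)}\le\dots\le y_{(n)}$ of the values $\theta^\top X^{(i)}$,
\[
\hm(\theta)=\frac1n\sum_{r=1}^nq_r\,y_{(r)},\qquad q_r:=n\int_{(r-1)/n}^{r/n}\Phi^{-1}(u)\,du .
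\]
By~\eqref{eq:basic} and orthogonality,
\begin{equation}\label{eq:reduction}
\widehat F_n(W)-F(W)=T_n-2\sum_{j=1}^d\bigl(\hm(W_j)-m(W_j)\bigr),\qquad T_n:=P_n\|x\|^2-d .
\end{equation}
The shift $T_n$ is observable and does not depend on $W$. In particular, $\widehat W_n$ minimizes $\sum_j\hm(W_j)$.

\subsection{Convergence Guarantees}

\paragraph{Finite-Sample Rates.}
We begin with the objective.

\begin{theorem}[Sharp Uniform Convergence of the Empirical Objective]\label{thm:uniform}
Let $n\ge d$ and $\mathcal E_n:=\sup_{W\in\Od}|\widehat F_n(W)-F(W)-T_n|$. Under Assumption~\ref{ass:std},
\begin{align}
\E[\mathcal E_n]&\le C\,d^{3/2}n^{-1/2}\sqrt{\log(en/d)},\label{eq:p2}\\
\E[\mathcal E_n]&\le C_pM_p\,d^{3/2}n^{-1/2}\qquad\text{for every }p>2,\label{eq:pp}\\
\E\Bigl[\sup_{W\in\Od}|\widehat F_n(W)-F(W)|\Bigr]&\le CM_4^2\,d^{3/2}n^{-1/2}.\label{eq:p4}
\end{align}
\end{theorem}

Appendix~\ref{pf:uniform} contains the proof.

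\bigbreak

Inequality~\eqref{eq:p4} bounds the same quantity as~\eqref{eq:old}, under weaker hypotheses. The proof does not use independence of the sources, so the theorem holds for every centered $X$ with identity covariance. For the unmixing matrix, the logarithm in~\eqref{eq:p2} disappears.

\begin{theorem}[Parametric Rate for the Unmixing Matrix]\label{thm:recovery}
Under Assumptions~\ref{ass:std} and~\ref{ass:ng}, for all $n\ge1$ and $d\ge2$,
\[
\E\bigl[\rho(\widehat W_n)\bigr]\le C\kappa^{-C}\,\frac d{\sqrt n}.
\]
\end{theorem}

Appendix~\ref{pf:recovery} contains the proof.

\bigbreak

The root mean square error per row is thus of order $\sqrt{d/n}$, and a sample size linear in $d$ suffices under finite variance. The next result shows that the dependence on $n$ and $d$ in both theorems is optimal. It is stated for the oscillation $\osc(f):=\sup f-\inf f$ over $\Od$, so no other choice of shift would help.

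\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Let $d\ge2$ and $n\ge Cd$. In each statement below, the sources satisfy Assumption~\ref{ass:std} and none is Gaussian.
\begin{enumerate}
\item[(i)] For some law of $S$, $\E[\osc(\widehat F_n-F)]\ge c\,d^{3/2}n^{-1/2}\sqrt{\log(en/d)}$.
\item[(ii)] For some law of $S$ with $M_p\le C\sqrt p$ for all $p\ge2$, every estimator $\widetilde F_n$ of the function $F$ satisfies $\sup_{W^\star}\E[\osc(\widetilde F_n-F)]\ge c\,d^{3/2}n^{-1/2}$.
\item[(iii)] For sources with a common law that does not depend on $n$ or $d$, every estimator $\widetilde W_n\in\Od$ satisfies $\sup_{W^\star}\E[\rho(\widetilde W_n)]\ge c\,d/\sqrt n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{pf:lower} contains the proof.

\paragraph{Fixed Dimension.}
We now fix $P$ and let $n\to\infty$. Put $m_j:=m(S_j)\in(0,1]$. If $S_j$ has density $f_j$ and distribution function $H_j$, put
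\[
J_j:=\int_{\{0<H_j<1\}}\frac{f_j(y)^2}{\U(H_j(y))}\,dy\in(0,\infty],
\]
and put $J_j:=\infty$ if it has no density.

\begin{theorem}[Limit Law without Regularity]\label{thm:clt}
Let Assumptions~\ref{ass:std} and~\ref{ass:ng} hold, with $M_4<\infty$. Permute and sign the rows of $\widehat W_n$ so that $M=I_d$ attains the minimum in $\rho(\widehat W_n)$. Then $\sqrt n\,(\widehat W_n(W^\star)^{-1}-I_d)$ converges in law to an antisymmetric matrix whose entries above the diagonal are independent centered Gaussian variables with variances
\begin{equation}\label{eq:variance}
\frac{2(1-m_jm_k)}{(J_j+J_k-m_j-m_k)^2}\le\frac1{\Wass_2(S_j,\N(0,1))^2+\Wass_2(S_k,\N(0,1))^2}.
\end{equation}
The variance is zero if $J_j$ or $J_k$ is infinite.
\end{theorem}

Appendix~\ref{pf:clt} contains the proof.

\bigbreak

The criterion therefore bounds its own asymptotic variance. The theorem covers the semicircle law, which has finite $J_j$ and infinite Fisher information. It also covers uniform and exponential sources, for which $J_j=\infty$ and the corresponding row has error $o_\PP(n^{-1/2})$. The error can even vanish.

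\begin{theorem}[Characterization of Exact Recovery]\label{thm:exact}
Under Assumptions~\ref{ass:std} and~\ref{ass:ng}, $\PP(\rho(\widehat W_n)=0)$ tends to one if at most one source is atomless, and to zero otherwise.
\end{theorem}

Appendix~\ref{pf:exact} contains the proof.

\section{Causal Inference in Linear Non-Gaussian SEMs}

\subsection{Non-Gaussian Model}

Consider the structural equation model $X=B^\star X+\varepsilon$, where the graph of $B^\star$ is acyclic and the noises are independent and centered, with finite positive variances. Let $\mathcal I^\star$ be the set of topological orders of the graph. In this section $S$ is the vector of standardized noises, and $M_4$ is defined from it as before.

Given an order $\sigma$, regress each variable on its predecessors and scale the residual to have unit second moment. Following \citet{lah}, let $G(\sigma)$ be the sum of the squared $2$-Wasserstein distances of these $d$ residuals to $\N(0,1)$. They prove that $\arg\max G=\mathcal I^\star$ when at most one noise is Gaussian. In that case the margin $\Gamma:=\max G-\max_{\sigma\notin\mathcal I^\star}G(\sigma)$ is positive, with $\Gamma:=\infty$ if every order is topological.

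\subsection{Convergence Guarantees}

Let $\widehat G_n$ be the same objective computed under $P_n$, with a term set to zero if its sample residual vanishes, and let $\hat\sigma_n$ maximize it. \citet{lah} obtain the rate~\eqref{eq:old} for $\widehat G_n$ when the observations are sub-Gaussian.

\begin{theorem}[Fourth-Moment Rate for Causal Orders]\label{thm:causal}
For $n\ge d$,
\[
\E\Bigl[\max_\sigma|\widehat G_n(\sigma)-G(\sigma)|\Bigr]\le CM_4^2\,d^{3/2}n^{-1/2}.
\]
If at most one noise is Gaussian, then $\PP(\hat\sigma_n\notin\mathcal I^\star)\le CM_4^2\,d^{3/2}n^{-1/2}/\Gamma$.
\end{theorem}

Appendix~\ref{pf:causal} contains the proof.

\bigbreak

The sample size that this argument requires falls from order $d^5/\Gamma^4$ to order $d^3/\Gamma^2$.

\section*{Conclusion and Perspectives}

Finite variance, which suffices for the Wasserstein criterion to identify the sources, also suffices for its plug-in maximizer to estimate them at the minimax rate in $n$ and $d$. The worst-case uniform error of the ICA objective is now known up to constants for every moment order $p\ge2$.

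Some questions remain. We have not optimized the power of $\kappa$ in Theorem~\ref{thm:recovery}, and we do not claim that the sample size for causal orders is optimal. As in \citet{lah}, the ICA results assume whitening at the population level, and they concern global maximizers. Whitening by the sample covariance would alter the limit law and, in general, prevent exact recovery. The cost of finding a global maximizer is a separate problem.

\appendix

\section{Additional Results}

Assumption~\ref{ass:std} is in force throughout the appendices. The ICA problem is equivariant under orthogonal maps, so we take $W^\star=I_d$ and $X=S$ unless stated otherwise. We write $e_1,\dots,e_d$ for the canonical basis. Let $\mathcal H$ be the class of sets $\{x:\theta^\top x>a\}$ and $\{x:\theta^\top x\ge a\}$, with $\theta\in\R^d$ and $a\in\R$.

\begin{lemma}[Deviations over Half-Spaces]\label{lem:half}
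Let $n\ge d$, $0\le\beta<1/2$, and
\[
\mathsf A_\beta:=\sup_{E\in\mathcal H}\frac{|P_n(E)-P(E)|}{(\min\{P(E),1-P(E)\}+\Delta)^\beta},\qquad
\mathsf B:=\sup_{E\in\mathcal H}\|(P_n-P)(x\one_E)\| .
\]
Then (i) $\E\mathsf A_\beta\le C_\beta\sqrt\Delta$; (ii) $\E\mathsf B\le C\sqrt\Delta$; and (iii) for $p>2$, $s\ge1$ and $L>0$,
\[
\E\sup_{\|\theta\|=1}P_n(|\theta^\top x|>L)\le\Delta/s^2+C_p(sM_p/L)^p .
\]
\end{lemma}

\begin{lemma}[Convergence of the Central Part]\label{lem:central}
For every level $R$, we have $|\hm^\chi-m^\chi|\le3(R+1)\mathsf B$ on the unit sphere. Moreover, $\hm^\chi-m^\chi$ is Lipschitz on $\R^d$ with constant $\Lambda_n:=3(R+1)\mathsf B+\mathsf A_0/\phi(R+1)$.
\end{lemma}

For a score $h$, let $\hat\zeta_j$ be the function~\eqref{eq:zeta} built from the empirical law of $S_j$, and set
\[
\Psi^h_{jk}:=\frac1n\sum_{i=1}^n\hat\zeta_j(S_j^{(i)})\,S_k^{(i)}\quad(k\ne j),\qquad \Psi^h_{jj}:=0 .
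\]
Applying~\eqref{eq:subgradient} under $P_n$, and conditioning on the sample of $S_j$, gives respectively
\begin{equation}\label{eq:psi}
\hm^h(\theta)\ge\theta_j\hm^h(e_j)+\langle\Psi^h_j,\theta\rangle\quad(\theta\in\R^d),\qquad \E[(\Psi^h_{jk})^2]\le\|h\|^2/n .
\end{equation}
Hence the function
\[
D_{n,j}(v):=n\bigl(\hm(e_j+v/\sqrt n)-\hm(e_j)\bigr)-\sqrt n\,\langle\Psi_j,v\rangle,\qquad v\perp e_j,
\]
is convex, nonnegative, and zero at the origin.

\begin{lemma}[Local Behavior at a Source]\label{lem:local}
Fix $P$ and $j$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $J_j<\infty$ and $M_4<\infty$, then $D_{n,j}(v)\to J_j\|v\|^2/2$ in probability, uniformly on bounded sets.
\item[(ii)] If $J_j=\infty$, then $\inf_{\|v\|\ge a}D_{n,j}(v)\to\infty$ in probability for every $a>0$.
\item[(iii)] If $S_j$ has an atom, there is $a>0$ such that, with probability tending to one, $D_{n,j}(v)\ge a\sqrt n\|v\|$ for all $v$.
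\end{enumerate}
\end{lemma}

These three lemmas are proved in Appendices~\ref{pf:half}, \ref{pf:central} and~\ref{pf:local}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:margin}}\label{pf:margin}

\begin{proof}
Both sides are invariant under signed permutations of the rows. We may therefore assume that $\rho^2:=\rho(W)^2=\sum_jt_j^2$, where $t_j:=\|W_j-e_j\|$. For each row we construct a Gaussian variable $g_j$ and bound $m^\chi(W_j)$ below by $\E[(WS)_j\chi(g_j)]$.

\emph{Step 1: embedding the sources.}
Let $\B_1,\dots,\B_d$ be independent Brownian motions with filtration $(\mathcal F_s)$. Realize $S_k$ as a nondecreasing function of $Z_k:=\B_k(1)$. For $0<s<1$, $\E[S_k\mid\mathcal F_s]$ is a smooth nondecreasing function of $\B_k(s)$. Let $\gamma_k(s)\ge0$ be its derivative, evaluated at $\B_k(s)$. It\^o's formula and Gaussian integration by parts give
\[
S_k=\int_0^1\gamma_k\,d\B_k,\qquad \E\gamma_k(s)=\E[S_k\B_k(s)]/s=m_k\le1 .
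\]
We claim that every source satisfying the bound in Assumption~\ref{ass:ng} has
\begin{equation}\label{eq:nu}
\nu_k:=\frac12\int_0^1\E|\gamma_k(s)-m_k|\,ds\ge\nu:=\kappa^3/512 .
\end{equation}
For independent standard Gaussian $Z,Z'$ and smooth $f$, differentiation in the angle gives $\E|f(Z\cos\alpha+Z'\sin\alpha)-f(Z)|\le\alpha\,\E|f'(Z)|$, as in \citet{pisier}. Let $N_s:=\E[S_k\mid\mathcal F_s]-m_k\B_k(s)$ and $0\le s<r<1$. Two copies of $\B_k(r)$ that are conditionally independent given $\mathcal F_s$ have correlation $s/r$. By Jensen's inequality and $\arccos x\le2\sqrt{1-x}$,
\[
\E|N_r-N_s|\le2\sqrt{1-s/r}\;\E|\gamma_k(r)-m_k| .
\]
Taking $s=0$ gives $\E|N_r|\le2\E|\gamma_k(r)-m_k|$. Letting $r\to1$ gives $\E|N_1-N_s|\le4\sqrt{1-s}$. Now $\E|N_1|=\E|S_k-m_kZ_k|\ge\kappa$. So for $1-s\le\kappa^2/64$ we have $\E|N_s|\ge\kappa/2$ and $\E|\gamma_k(s)-m_k|\ge\kappa/4$. This proves~\eqref{eq:nu}.

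\emph{Step 2: a coupling for each row.}
Let $b_k(s)$ be $\frac12\sgn(\gamma_k(s)-m_k)$ minus its expectation. Then $|b_k|\le1$, $\int_0^1\E[\gamma_kb_k]\,ds=\nu_k$, and $\E[\gamma_kb_l]=0$ for $l\ne k$. Fix $j$, write $\theta=W_j$ and $Y_j=\theta^\top S$, and let $\eta:=\nu/32$. Define the adapted processes
\[
\bar b:=\sum_k\theta_k^2b_k,\qquad V:=\sum_k\theta_k^2(b_k-\bar b)^2,\qquad a_k:=\theta_k\Bigl(\sqrt{1-\eta^2V}+\eta(b_k-\bar b)\Bigr).
\]
We have $V\le1$ and $V\le\sum_k\theta_k^2(b_k-b_j)^2\le4t_j^2$. The vector $a$ has norm one, so $g_j:=\sum_k\int_0^1a_k\,d\B_k$ is standard Gaussian by L\'evy's characterization. Since $\sqrt{1-\eta^2V}\ge1-4\eta^2t_j^2$, the It\^o isometry yields
\begin{equation}\label{eq:gain}
\E[Y_jg_j]\ge\sum_kW_{jk}^2m_k-4\eta^2t_j^2+\eta\sum_kW_{jk}^2(1-W_{jk}^2)\nu_k .
\end{equation}
Set $u_k:=\sum_jW_{jk}^2(1-W_{jk}^2)=\sum_{l\ne k}\sum_jW_{jk}^2W_{jl}^2$. The second expression shows that $u_k\le\sum_{l\ne k}u_l$ for every $k$. The matrix $(W_{jk}^2)$ is doubly stochastic, hence an average of permutation matrices, so $\sum_{j,k}W_{jk}^4\le\max_\pi\sum_jW_{j\pi(j)}^2$. Therefore
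\[
\rho^2=2d-2\max_\pi\sum_j|W_{j\pi(j)}|\le2d-2\sum_{j,k}W_{jk}^4=2\sum_ku_k .
\]
The $u_k$ thus sum to at least $\rho^2/4$ even when the exceptional source is omitted. Summing~\eqref{eq:gain} over $j$ gives
\begin{equation}\label{eq:totalgain}
\sum_j\E[Y_jg_j]\ge\sum_km_k+(\eta\nu/4-4\eta^2)\rho^2=\sum_km_k+3\epsilon\rho^2,\qquad \epsilon:=\nu^2/768 .
\end{equation}

\emph{Step 3: removing the tail.}
We have $\|a-\theta\|^2=2-2\sqrt{1-\eta^2V}\le t_j^2$. Hence $\|a-e_j\|\le2t_j$ and $0\le1-a_j=\|a-e_j\|^2/2\le2t_j^2$. Put $\xi:=g_j-Z_j$ and $\xi':=\int_0^1(a_j-1)\,d\B_j$. The Burkholder--Davis--Gundy inequality gives $\|\xi\|_{L^8}\le Ct_j$ and $\|\xi'\|_{L^4}\le Ct_j^2$. As $m^\tau(S_j)=\E[S_j\tau(Z_j)]$,
\begin{align*}
\E[Y_j\tau(g_j)]-m^\tau(S_j)={}&\E[(Y_j-S_j)\tau(Z_j)]+\E\bigl[(Y_j-S_j)(\tau(g_j)-\tau(Z_j))\bigr]\\
&+\E[S_j\tau'(Z_j)\xi]+\E\bigl[S_j(\tau(g_j)-\tau(Z_j)-\tau'(Z_j)\xi)\bigr].
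\end{align*}
The first term equals $(\theta_j-1)m^\tau(S_j)\le0$. In the third term we may replace $\xi$ by $\xi'$, because $S_j\tau'(Z_j)$ is a constant plus a stochastic integral against $\B_j$. Both $\tau$ and $\tau'$ are $1$-Lipschitz and vanish on $[-R,R]$. So the last three integrands vanish outside the event $\{\max(|g_j|,|Z_j|)>R\}$, which has probability at most $2e^{-R^2/2}$. By H\"older's inequality and $\|Y_j-S_j\|_{L^2}=t_j$, their total is at most
\[
(2e^{-R^2/2})^{1/4}\bigl(t_j\|\xi\|_{L^4}+\|\xi'\|_{L^4}+\|\xi\|_{L^8}^2\bigr)\le C_1e^{-R^2/8}t_j^2
\]
for a universal $C_1\ge1$. Choose $R$ with $C_1e^{-R^2/8}=\epsilon$. Then $\|\tau\|\le\epsilon$ by~\eqref{eq:split}, and~\eqref{eq:totalgain} gives
\[
\sum_jm^\chi(W_j)\ge\sum_j\E\bigl[Y_j(g_j-\tau(g_j))\bigr]\ge\sum_j\bigl(m_j-m^\tau(S_j)\bigr)+2\epsilon\rho^2=\sum_jm^\chi(e_j)+2\epsilon\rho^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:half}}\label{pf:half}

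\begin{proof}
The class $\mathcal H$ has VC dimension $d+1$. For a fixed function $f$, a probability measure $Q$ and $0<\delta<1$, the class $\{f\one_E:E\in\mathcal H\}$ is therefore covered by $(C/\delta)^{Cd}$ balls of radius $\delta\|f\|_{L^2(Q)}$ in $L^2(Q)$. To see this, apply the VC entropy bound to the normalized measure $f^2Q$. Write $\mathcal Z_f:=\sup_E|(P_n-P)(f\one_E)|$. We use three standard inequalities:
\begin{gather}
\E\mathcal Z_f\le C\|f\|_{L^2(P)}\sqrt\Delta,\label{eq:E1}\\
\E\sup_{E:\,P(E)\le u}|P_n(E)-P(E)|\le C\sqrt{\Delta u\log(e/u)}+C\Delta\log(e/u)\qquad(0<u\le1),\label{eq:E2}\\
\PP\Bigl(\mathcal Z_f>2\E\mathcal Z_f+C\sqrt{y/n}+CKy/n\Bigr)\le e^{-y}\qquad(|f|\le K,\ Pf^2\le1,\ y>0).\label{eq:E3}
\end{gather}
They follow from \citet[Theorem~2.14.1]{vw}, \citet[Proposition~2.1]{gg}, and Bousquet's inequality \citep[Theorem~12.5]{blm}, respectively.

(i) Since $\mathcal H$ is closed under complements, it suffices to treat the denominator $(P(E)+\Delta)^\beta$. For each $E$ there is a dyadic $u=2^{-l}\in[\Delta,1]$ with $P(E)\le u\le2(P(E)+\Delta)$. For such $u$, the bound~\eqref{eq:E2} is at most $C\sqrt{\Delta u}\log(e/u)$. Hence $\E\mathsf A_\beta\le C\sqrt\Delta\sum_uu^{1/2-\beta}\log(e/u)\le C_\beta\sqrt\Delta$.

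(ii) Let $K:=\Delta^{-1/2}$. For a unit vector $u$, let $f_u(x)$ be $u^\top x$ clipped to $[-K,K]$, and let $r_u(x):=(|u^\top x|-K)_+$. Take a $1/2$-net $\mathcal T$ of the sphere with at most $5^d$ points. Then
\[
\mathsf B\le2\max_{u\in\mathcal T}\mathcal Z_{f_u}+2\sup_{\|u\|=1}(P_n+P)r_u .
\]
By~\eqref{eq:E1}, \eqref{eq:E3} and a union bound, the maximum has expectation at most $C(\sqrt\Delta+K\Delta)=2C\sqrt\Delta$. Next, $Pr_u\le1/K=\sqrt\Delta$. Finally, symmetrization with independent signs $\xi_i$ and the contraction principle give
\[
\E\sup_u(P_n-P)r_u\le2\E\Bigl\|\frac1n\sum_i\xi_iX^{(i)}\Bigr\|\le2\sqrt\Delta .
\]

(iii) Let $\pi_\theta:=\N(\theta,s^2I_d/d)$ and $E_\vartheta:=\{x:|\vartheta^\top x|>L\}$. By symmetry of $\pi_\theta$ about $\theta$, we have $\one_{E_\theta}\le2\int\one_{E_\vartheta}\,d\pi_\theta(\vartheta)$. The variable $Y(\vartheta):=nP_n(E_\vartheta)-(e-1)nP(E_\vartheta)$ satisfies $\E e^{Y(\vartheta)}\le1$. For all unit $\theta$, the variational formula for relative entropy gives
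\[
\int Y\,d\pi_\theta\le\frac d{2s^2}+\log\int e^Y\,d\pi_0 .
\]
The last term does not depend on $\theta$ and has nonpositive expectation. By Markov's inequality, $\int P(E_\vartheta)\,d\pi_\theta\le(M_p/L)^p\int\|\vartheta\|^p\,d\pi_\theta\le C_p(sM_p/L)^p$. These bounds together prove (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:central}}\label{pf:central}

\begin{proof}
Let $b:=\sup\chi\le R+1$. Write $\chi(\Phi^{-1}(v))=-b+\lambda((0,v])$, where $\lambda$ is a measure of mass $2b$ on $(0,1)$. Since $\int_u^1Q=\min_a\{(1-u)a+\E(Y-a)_+\}$,
\[
m^\chi(Y)=-b\,\E Y+\int\min_a\bigl\{(1-u)a+\E(Y-a)_+\bigr\}\,d\lambda(u).
\]
The identity $(\theta^\top x-a)_+=(-a)_++\int_0^1\theta^\top x\,\one\{s\theta^\top x>a\}\,ds$ shows that $|(P_n-P)(\theta^\top x-a)_+|\le\mathsf B$ for all $a$ and all unit $\theta$. Also $|(P_n-P)\theta^\top x|\le\mathsf B$. This proves the first claim.

For $\theta\in\R^d$, let $\zeta$ and $\hat\zeta$ be given by~\eqref{eq:zeta} with $h=\chi$, for the true and empirical laws of $\theta^\top X$. Then $P[x\zeta(\theta^\top x)]$ and $P_n[x\hat\zeta(\theta^\top x)]$ are subgradients of $m^\chi$ and $\hm^\chi$ at $\theta$. Their difference is
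\[
(P_n-P)\bigl[x\hat\zeta(\theta^\top x)\bigr]+P\bigl[x(\hat\zeta-\zeta)(\theta^\top x)\bigr].
\]
As $\hat\zeta$ is nondecreasing and $\hat\zeta=-b+\int_{-b}^b\one\{\hat\zeta>s\}\,ds$, the first term has norm at most $3b\mathsf B$. The map $\chi\circ\Phi^{-1}$ is $1/\phi(R+1)$-Lipschitz, so $|\hat\zeta-\zeta|\le\mathsf A_0/\phi(R+1)$. This also bounds the norm of the second term, because $P|u^\top x|\le1$ for unit $u$. Integrating the subgradients along segments proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{pf:uniform}

\begin{proof}
By~\eqref{eq:reduction}, we must bound $\sum_j|\hm(W_j)-m(W_j)|$. Take $R:=\sqrt{2\log(1/\Delta)}$, so that $\|\tau\|\le\sqrt\Delta$. For every $W\in\Od$,
\begin{equation}\label{eq:trace}
\sum_j\bigl(P_n(Wx)_j^2\bigr)^{1/2}\le\Upsilon:=\bigl(d\,P_n\|x\|^2\bigr)^{1/2},\qquad \E[\Upsilon^2]=d^2 .
\end{equation}
Thus~\eqref{eq:basic} gives $\sum_j(\hm^\tau+m^\tau)(W_j)\le\sqrt\Delta(\Upsilon+d)$, whose expectation is at most $2d\sqrt\Delta$. By Lemmas~\ref{lem:half}(ii) and~\ref{lem:central}, the central parts contribute at most $C(R+1)d\sqrt\Delta$. This proves~\eqref{eq:p2}.

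Now let $p>2$ and $M_p<\infty$. Only the central parts need a better bound. Fix $1/p<a<\beta<1/2$, depending only on $p$, and put $L:=M_p\Delta^{-a}$. For a unit $\theta$, let $H$ and $\widehat H$ be the true and empirical distribution functions of $\theta^\top X$. Let $v:=\min\{H,1-H\}$, so that $v(y)\le\min\{1,(M_p/|y|)^p\}$. We split the second integral in~\eqref{eq:m} at $|y|=L$.

The function $\U_\chi$ is $(R+1)$-Lipschitz. By concavity, when $v>0$, each of its chords with an endpoint at $H$ also has absolute slope at most $\U_\chi(v)/v\le\U(v)/v\le C\sqrt{\log(e/v)}$. Using the first bound when $v<\Delta$ and the second otherwise,
\[
|\U_\chi(\widehat H)-\U_\chi(H)|\le C\mathsf A_\beta(v+\Delta)^\beta\sqrt{\log\frac{2e}{v+\Delta}}\le C_p\mathsf A_\beta(v^a+\Delta^a).
\]
Since $ap>1$, the integral of this over $[-L,L]$ is at most $C_pM_p\mathsf A_\beta$. By Lemma~\ref{lem:half}(i), these integrals contribute at most $C_pM_pd\sqrt\Delta$ in expectation.

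As $\U_\chi(u)\le(R+1)\min\{u,1-u\}$, the integral over $|y|>L$ is at most $(R+1)(P_n+P)(|\theta^\top x|-L)_+$. Set $\delta:=(ap-1)/(p+2)>0$. Lemma~\ref{lem:half}(iii) with $s=\Delta^{-\delta}$ and Markov's inequality give
\[
\E\sup_{\|\theta\|=1}P_n(|\theta^\top x|>L)\le C_p\Delta^{1+2\delta},\qquad \sup_{\|\theta\|=1}P(|\theta^\top x|>L)\le\Delta^{1+2\delta}.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:trace},
\[
\E\sup_W\sum_j(P_n+P)(|(Wx)_j|-L)_+\le C_p\,d\,\Delta^{1/2+\delta}.
\]
Since $(R+1)\Delta^\delta\le C_p$ and $M_p\ge1$, this proves~\eqref{eq:pp}. Finally, $\E|T_n|\le(\E\|X\|^4/n)^{1/2}\le M_4^2d/\sqrt n$, which gives~\eqref{eq:p4}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{pf:recovery}

\begin{proof}
Since $\rho\le\sqrt{2d}$, we may assume $n\ge d$. Take $\epsilon$ and $R$ from Lemma~\ref{lem:margin}. Write $W=\widehat W_n$, with rows arranged so that $\rho^2:=\rho(W)^2=\sum_jt_j^2$, where $t_j:=\|W_j-e_j\|\le2$. By Lemmas~\ref{lem:margin} and~\ref{lem:central},
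\[
\sum_j\bigl(\hm^\chi(W_j)-\hm^\chi(e_j)\bigr)\ge2\epsilon\rho^2-\sqrt d\,\Lambda_n\rho .
\]
Let $x_j:=(\hm^\tau(e_j)-2\epsilon)_+$. By~\eqref{eq:psi} and $1-W_{jj}=t_j^2/2\le\rho$,
\[
\sum_j\bigl(\hm^\tau(W_j)-\hm^\tau(e_j)\bigr)\ge-\frac12\sum_jt_j^2\,\hm^\tau(e_j)-\rho\|\Psi^\tau\|_F\ge-\epsilon\rho^2-\rho\sum_jx_j-\rho\|\Psi^\tau\|_F .
\]
The two left-hand sides have a nonpositive sum, because $W$ minimizes $\sum_j\hm(W_j)$. Therefore
\begin{equation}\label{eq:final}
\epsilon\rho\le\sqrt d\,\Lambda_n+\|\Psi^\tau\|_F+\sum_jx_j .
\end{equation}
Lemma~\ref{lem:half} and the choice of $R$ give $\E\Lambda_n\le C\kappa^{-C}\sqrt{d/n}$, and~\eqref{eq:psi} gives $\E\|\Psi^\tau\|_F\le d/\sqrt n$.

It remains to bound $\E x_j$. By~\eqref{eq:basic}, $\E\hm^\tau(e_j)\le\|\tau\|\le\epsilon$. Moving one observation of $S_j$ by $y$ changes $\hm^\tau(e_j)$ by at most $|y|\int_{1-1/n}^1\Phi^{-1}\le3^{1/4}n^{-3/4}|y|$, by H\"older's inequality. The Efron--Stein inequality then gives $\Var\hm^\tau(e_j)\le\sqrt{3/n}$. Since $(y-\epsilon)_+\le y^2/(4\epsilon)$, we get $\E x_j\le1/(\epsilon\sqrt n)$. Taking expectations in~\eqref{eq:final} completes the proof.
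\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
\emph{Part (i).}
Let each source equal $\pm\sqrt n$ with probability $1/(2n)$ each, and zero otherwise. Then $m(S_1)=2\sqrt n\,\U(1/(2n))$. For $2\le k\le d$, the variable $\bar S_k:=k^{-1/2}\sum_{l\le k}S_l$ is symmetric, takes values in $\sqrt{n/k}\,\mathbb Z$, and is positive with probability at least $(1-k/n)k/(2n)$. By~\eqref{eq:m} and concavity,
\[
m(\bar S_k)\ge2\sqrt{n/k}\,(1-k/n)\,\U\bigl(k/(2n)\bigr).
\]
Recall that $\U(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. If $n/d$ exceeds a large constant, then $\log(2n)/\log(2n/k)\le1+\frac12\log k\le\sqrt k$, and consequently $m(\bar S_k)/m(S_1)\ge0.95\,k^{1/4}>1.1$. It follows that
\[
m(\bar S_k)-m(S_1)\ge c\sqrt{(k/n)\log(en/d)} .
\]
Call a source unseen if all its $n$ observations are zero. These events are independent and have probability at least $1/4$. So, with probability at least $1/16$, at least $\max\{2,d/8\}$ sources are unseen. On this event choose $k\ge\max\{2,d/16\}$ of them, with $k$ a power of two. Let $W$ act on them as a normalized Hadamard matrix and fix the other coordinates. Then $\widehat F_n(W)=\widehat F_n(I_d)$, whereas $F(I_d)-F(W)=2k(m(\bar S_k)-m(S_1))$. This proves (i).

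\emph{A testing problem for (ii) and (iii).}
Let $k:=\lfloor d/2\rfloor$. If $d$ is odd, all rotations below fix the last coordinate, which we omit from the notation. There is a set $\mathcal A$ of at least $16^{k^2}$ matrices of size $k\times k$, with operator norms at most one and pairwise Frobenius distances at least $c_0\sqrt k$. Indeed, a standard Gaussian matrix divided by $4\sqrt k$ has operator norm at most one with probability at least $1/2$, and it falls in a given Frobenius ball of radius $c_0\sqrt k$ with probability at most $(Cc_0)^{k^2}$. A maximal separated set therefore has the required size when $c_0$ is small.

Let $\eta:=c_1\sqrt{d/n}$ with $c_1$ a small constant, and define
\[
\Omega_A:=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad U_A:=\exp(\eta\Omega_A).
\]
Let $P_A$ be the law of $U_AS$, and $F_A$ its oracle objective, so that $F_A(W)=F_0(WU_A)$.

For $0\le s\le2^{-1/2}$, let $\mu_s$ be the law of $s\xi+\sqrt{1-s^2}Z$, where $\xi$ is an independent random sign, and let $\mu:=\mu_{2^{-1/2}}$. Suppose that each source has one of these laws. Then $M_p\le C\sqrt p$, and $S$ has a density $e^{-V}$ with $\nabla^2V\preceq2I_d$. Taylor's formula and $\E[\nabla V(S)S^\top]=I_d$ give
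\[
\mathrm{KL}(P_A\|P_0)=\E[V(U_AS)-V(S)]\le\tr(U_A-I_d)+\|U_A-I_d\|_F^2\le d\eta^2 .
\]
For small $c_1$ we have $nd\eta^2\le k^2\log2$. By Fano's inequality, every procedure for identifying $A\in\mathcal A$ fails with probability at least $1/2$ for some $A$. Both losses in the theorem are pseudometrics. It is thus enough to show that distinct $A,A'\in\mathcal A$ are separated by $cd\eta$ in (ii) and by $c\sqrt d\,\eta$ in (iii). With $B:=A-A'$,
\begin{equation}\label{eq:U}
U:=U_{A'}^\top U_A=I_d+\eta\Omega_B+E,\qquad \|E\|_\op\le C\eta^2 .
\end{equation}

\emph{Part (iii).}
Give all sources the law $\mu$. As $\|U-I_d\|_\op\le2\eta<1/2$, the signed permutation closest to $U$ is $I_d$. By~\eqref{eq:U}, $\|U-I_d\|_F\ge c\sqrt d\,\eta$ for small $c_1$.

\emph{Part (ii).}
Give the first $k$ sources the law $\mu$, and for now let the others be Gaussian. The function $N(x,y):=m(xS_1+yZ)$, with $Z$ independent of $S_1$, is convex and homogeneous on $\R^2$. It is therefore differentiable off countably many rays. The Lipschitz function
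\[
\Theta(\alpha):=N(\cos\alpha,\sin\alpha)+N(-\sin\alpha,\cos\alpha)
\]
is not constant, by the identifiability theorem of \citet{lah} applied to $(S_1,Z)$. Fix $\alpha$ such that $N$ is differentiable at both points and $\Theta'(\alpha)\ne0$. For an orthogonal $k\times k$ matrix $O$, let
\[
W:=\begin{pmatrix}\cos\alpha\,I_k&\sin\alpha\,O\\-\sin\alpha\,I_k&\cos\alpha\,O\end{pmatrix}.
\]
Rows $j$ and $k+j$ lie in the plane with orthonormal basis $(e_j,0),(0,O_j)$. In these coordinates, $m$ restricted to the plane equals $N$. Orthogonal projection onto the plane does not increase $m$, because the discarded linear form in $S$ is independent of the retained one.

A row with coordinates $(x,y)$, multiplied by $I_d+\eta\Omega_B$ and projected back onto the plane, has coordinates $(x,y)-\eta(OB)_{jj}(-y,x)$. By convexity of $N$, by~\eqref{eq:U}, and because $m$ is $1$-Lipschitz,
\[
F_0(W)-F_0(WU)\ge-2\eta\,\Theta'(\alpha)\tr(OB)-Cd\eta^2 .
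\]
A suitable $O$ makes $\tr(OB)$ equal to the nuclear norm of $B$, with either sign. That norm is at least $\|B\|_F^2/\|B\|_\op\ge c_0^2k/2$. So the right-hand side is at least $cd\eta$ for small $c_1$. The function $W\mapsto F_0(W)-F_0(WU)$ has mean zero under Haar measure, and therefore $\osc(F_{A'}-F_A)\ge cd\eta$.

Finally, replace the Gaussian laws by $\mu_s$ with $s>0$. This changes each $F_A$ uniformly by at most $Cds$. For small enough $s$ the separation persists, and no source is Gaussian.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

\begin{proof}
We drop the index $j$ from $D_{n,j}$, $J_j$, $H_j$ and $f_j$. Let $t:=n^{-1/2}$ and $Y_i:=S_j^{(i)}$. Let $\Xi_i$ collect the other coordinates of $S^{(i)}$, and put $V_i:=v^\top\Xi_i$. We will use the convexity lemma \citep{pollard}: pointwise convergence in probability of random convex functions to a finite deterministic limit is uniform on compact sets.

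\emph{Step 1: a sum over pairs.}
Since $(\Phi^{-1})'=1/\U$, for $1\le r<n$ we have
\begin{equation}\label{eq:w}
w_r:=n(q_{r+1}-q_r)=\int_{-1}^1\frac{1-|x|}{\U((r+x)/n)}\,dx,\qquad 1\le w_r\le\frac2{\U(r/n)} .
\end{equation}
The upper bound uses $\U((r+x)/n)\ge(1-|x|)\U(r/n)$, which follows from concavity. Define
\[
\ell(a,b):=(b-a)_+\bigl(\one\{a>0\}+\tfrac12\one\{a=0\}\bigr).
\]
By~\eqref{eq:w}, the sequence $q_r-(r-\frac{n+1}2)/n$ is nondecreasing. So $\sum_rq_ry_{(r)}$ equals $\frac1{2n}\sum_{i<l}|y_i-y_l|$ plus another convex linear combination of order statistics. The subgradient used in $D_n$ averages the coefficients over ties, and splits in the same way. Discarding the nonnegative contribution of the second function gives
\begin{equation}\label{eq:gini}
D_n(v)\ge\frac1n\sum_{i\ne l}\ell\bigl(Y_l-Y_i,\,t(V_i-V_l)\bigr).
\end{equation}

If $H$ is continuous there is an exact formula. For fixed $v$, almost surely the $Y_i$ are distinct and no three of the lines $s\mapsto Y_i+sV_i$ meet at a point. When line $i$, of rank $r=r(i,l)$, overtakes line $l$, the slope of $s\mapsto n\hm(e_j+sv)$ increases by $(q_{r+1}-q_r)(V_i-V_l)$. Hence
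\begin{equation}\label{eq:pairs}
D_n(v)=\frac1n\sum_{i\ne l}w_{r(i,l)}\,\ell\bigl(Y_l-Y_i,\,t(V_i-V_l)\bigr),
\end{equation}
where only pairs that cross at a time in $(0,t)$ contribute.

\emph{Step 2: atoms.}
By~\eqref{eq:gini}, $D_n(v)/\sqrt n\ge\frac1{2n^2}\sum_{i<l}\one\{Y_i=Y_l\}|V_i-V_l|$. The right-hand side is a seminorm in $v$. By the law of large numbers for U-statistics, it converges to $\frac14\PP(Y_1=Y_2)\E|v^\top(\Xi_1-\Xi_2)|$, which is a norm when $S_j$ has an atom. The convexity lemma proves (iii).

\emph{Step 3: a locally uniform lower bound.}
Fix $v_0\ne0$ and a small $\delta>0$. If $S_j$ has a density $f\in L^2(\R)$, set
\[
\omega:=(1-\delta)\frac{\one\{\delta\le H\le1-\delta\}}{\U(H)},\qquad J^\delta:=\int\omega f^2 .
\]
Otherwise $J=\infty$, and we set $\omega:=1$ and $J^\delta:=\infty$. In both cases $J^\delta\uparrow J$ as $\delta\downarrow0$, and
\begin{equation}\label{eq:smallh}
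\lim_{h\downarrow0}h^{-2}\,\E[\omega(Y_1)\ell(Y_2-Y_1,h)]=J^\delta/2 .
\end{equation}
In the first case the expression equals $\int_0^1(1-x)\int\omega(y)f(y)f(y+hx)\,dy\,dx$, and translations are continuous in $L^2$. In the second it equals half the squared $L^2$ norm of $(H(\cdot+h)-H)/h$. If this stayed bounded along a sequence $h\to0$, a weak limit point would be an $L^2$ density of $S_j$.

Now define
\[
\beta_{il}:=\min\bigl\{1/\delta,\,(v_0^\top(\Xi_i-\Xi_l)-\delta\|\Xi_i-\Xi_l\|)_+\bigr\},\qquad
U_n:=\frac1n\sum_{i\ne l}\omega(Y_i)\,\ell(Y_l-Y_i,t\beta_{il}).
\]
With probability tending to one, $D_n(v)\ge U_n$ for all $\|v-v_0\|\le\delta$. In the second case this follows from~\eqref{eq:gini}. In the first, $t\max_i\|\Xi_i\|\to0$ in probability. By the Glivenko--Cantelli theorem and uniform continuity of $H$, we then have $r(i,l)/n-H(Y_i)\to0$ in probability, uniformly over crossing pairs and over such $v$. By~\eqref{eq:w}, $w_{r(i,l)}\ge\omega(Y_i)$ for all of them with probability tending to one. Apply~\eqref{eq:pairs} to a countable dense set of $v$, and use continuity of $D_n$.

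The $\beta_{il}$ are independent of the $Y_i$. So~\eqref{eq:smallh} and Fatou's lemma give $\liminf\E U_n\ge J^\delta\E[\beta_{12}^2]/2$, which is positive for small $\delta$. Each summand of $U_n$ lies in $[0,C_\delta t]$. The variance of a U-statistic of order two is at most $2/n$ times the second moment of its kernel, so $\Var U_n\le2C_\delta t\,\E U_n$. Thus $U_n/\E U_n\to1$ in probability. Finally, $\E[\beta_{12}^2]\to\|v_0\|^2$ as $\delta\to0$. We conclude that for every $\lambda<J\|v_0\|^2/2$ there is $\delta>0$ with
\begin{equation}\label{eq:locallower}
\PP\Bigl(\inf_{\|v-v_0\|\le\delta}D_n(v)\ge\lambda\Bigr)\to1 .
\end{equation}
This proves (ii), because spheres are compact and $D_n$ is nondecreasing along rays.

\emph{Step 4: an upper bound in expectation.}
Assume $J<\infty$ and $M_4<\infty$, and fix $v$. Let $H_s(y):=\E H(y-sV_1)$ and $f_{a,s}(y):=\E[V_1^af(y-sV_1)]$ for $a=0,1,2$. Given two lines that cross at time $s$ and height $y$, the number of other lines below that point is binomial with parameters $n-2$ and $H_s(y)$. Let $\bar w_n(u):=\E w_r$, where $r-1\sim\mathrm{Bin}(n-2,u)$.

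By concavity, $\U(u)/\U(x)\le u/x+(1-u)/(1-x)$. Also $\E[1/r]\le1/((n-1)u)$ and $\E[1/(n-r)]\le1/((n-1)(1-u))$. With~\eqref{eq:w}, this gives $\bar w_n\le8/\U$. Moreover $\bar w_n(u_n)\to1/\U(u)$ whenever $u_n\to u\in(0,1)$, by~\eqref{eq:w}, the bound $w_r\le Cn$, and Hoeffding's inequality.

Take expectations in~\eqref{eq:pairs} and substitute $(Y_1,Y_2)=(y-sV_1,y-sV_2)$. On $\{V_1>V_2\}$ the Jacobian is $V_1-V_2$, and the $\ell$-factor is $(t-s)(V_1-V_2)$. Since
\[
\E\bigl[(V_1-V_2)_+^2f(y-sV_1)f(y-sV_2)\bigr]=f_{0,s}(y)f_{2,s}(y)-f_{1,s}(y)^2,
\]
we obtain
\begin{equation}\label{eq:ED}
\E D_n(v)\le(n-1)\int_0^t(t-s)\int_\R\bar w_n(H_s)\,f_{0,s}f_{2,s}\,dy\,ds .
\end{equation}
Write $f^2=g\,\U(H)$, where $g$ vanishes off $\{0<H<1\}$ and $\int g=J$. The Cauchy--Schwarz inequality and concavity of $\U$ give $f_{a,s}(y)^2\le\E[V_1^{2a}g(y-sV_1)]\,\U(H_s(y))$. The inner integrand of~\eqref{eq:ED} is therefore dominated by
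\[
4\,\E\bigl[(1+V_1^4)\,g(y-sV_1)\bigr],
\]
which converges in $L^1(dy)$ to $4\E[1+V_1^4]\,g$ as $s\to0$. Likewise $f_{0,s}\to f$ and $f_{2,s}\to\|v\|^2f$ in $L^1$.

Given any sequence $s_n\to0$, every subsequence thus has a further subsequence along which the integrand tends to $\|v\|^2g$ almost everywhere. Off $\{0<H<1\}$ this follows from the domination. By the generalized dominated convergence theorem, the inner integral tends to $J\|v\|^2$, uniformly over $s\in(0,t)$. Hence $\limsup\E D_n(v)\le J\|v\|^2/2$. Together with~\eqref{eq:locallower} and $D_n\ge0$, this shows that $D_n(v)\to J\|v\|^2/2$ in $L^1$. The convexity lemma proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{pf:clt}

\begin{proof}
Let $\mathcal R:=\{j:J_j<\infty\}$. For $j\in\mathcal R$, the Cauchy--Schwarz inequality and~\eqref{eq:m} give $1=(\int f_j)^2\le J_jm_j$, a bound familiar from \citet{gw}. For $j\ne k$ we have $m_jm_k<1$, since at most one source is Gaussian. So for distinct $j,k\in\mathcal R$,
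\[
\lambda_{jk}:=J_j+J_k-m_j-m_k\ge\frac{(m_j+m_k)(1-m_jm_k)}{m_jm_k}>0 .
\]
It follows that
\[
\frac{\lambda_{jk}^2}{2(1-m_jm_k)}\ge2\Bigl(\frac1{m_jm_k}-1\Bigr)\ge(2-2m_j)+(2-2m_k),
\]
which is the inequality in~\eqref{eq:variance}.

Next set $\xi_{jk}:=\sqrt n(\Psi_{jk}-\Psi_{kj})$, which is $O_\PP(1)$ by~\eqref{eq:psi}. If $S_j$ is atomless, then $Z_j:=\Phi^{-1}(H_j(S_j))$ is standard Gaussian. Conditioning on the sample of $S_j$ gives
\[
\E\Bigl[\Bigl(\sqrt n\,\Psi_{jk}-\frac1{\sqrt n}\sum_iZ_j^{(i)}S_k^{(i)}\Bigr)^2\Bigr]=\E\Bigl[\frac1n\sum_r(q_r-Z_{j,(r)})^2\Bigr].
\]
This is at most the expected squared $\Wass_2$ distance between a Gaussian sample and $\N(0,1)$, and tends to zero. For pairs of atomless sources, the variables $Z_jS_k-Z_kS_j$, $j<k$, are centered and uncorrelated, with variances $2(1-m_jm_k)$. By the central limit theorem,
\begin{equation}\label{eq:scores}
(\xi_{jk})_{j<k\text{ atomless}}\ \text{converges in law to}\ \bigotimes\N\bigl(0,2(1-m_jm_k)\bigr).
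\end{equation}
This step uses only second moments.

For antisymmetric $A$, let $W:=\exp(A/\sqrt n)$ and $\mathcal L_n(A):=n\sum_j(\hm(W_j)-\hm(e_j))$. Uniformly over bounded $A$, we have $W_j=W_{jj}(e_j+v_j/\sqrt n)$, where $v_j=A_j+o(1)$ is orthogonal to $e_j$ and $n(1-W_{jj})=\|A_j\|^2/2+o(1)$. Since $\hm(e_j)\to m_j$ in probability,
\begin{equation}\label{eq:expansion}
\mathcal L_n(A)=\sum_j\Bigl(W_{jj}D_{n,j}(v_j)-\frac{m_j}2\|A_j\|^2\Bigr)+\sum_{j<k}A_{jk}\xi_{jk}+o_\PP(1),
\end{equation}
again uniformly over bounded $A$.

By Theorem~\ref{thm:recovery}, with probability tending to one, $\widehat W_n=\exp(\widehat A/\sqrt n)$ for an antisymmetric $\widehat A=O_\PP(1)$. As $\mathcal L_n(\widehat A)\le0$, each nonnegative term $D_{n,j}(v_j)$ in~\eqref{eq:expansion} is $O_\PP(1)$ at $\widehat A$. Lemma~\ref{lem:local}(ii) then forces $\widehat A_j=o_\PP(1)$ for $j\notin\mathcal R$. By Lemma~\ref{lem:local}(i),
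\[
\mathcal L_n(\widehat A)\ge\mathcal Q_n(\widehat A)-o_\PP(1),\qquad \mathcal Q_n(A):=\sum_{j<k,\ j,k\in\mathcal R}\Bigl(\frac{\lambda_{jk}}2A_{jk}^2+A_{jk}\xi_{jk}\Bigr).
\]
Let $A^\circ_{jk}:=-\xi_{jk}/\lambda_{jk}$ for distinct $j,k\in\mathcal R$, with all other entries zero. For $j\notin\mathcal R$, row $j$ of $\exp(A^\circ/\sqrt n)$ is exactly $e_j$. Hence $\mathcal L_n(A^\circ)=\mathcal Q_n(A^\circ)+o_\PP(1)$. From $\mathcal L_n(\widehat A)\le\mathcal L_n(A^\circ)$ we deduce
\[
\sum_{j<k,\ j,k\in\mathcal R}\frac{\lambda_{jk}}2(\widehat A_{jk}-A^\circ_{jk})^2=\mathcal Q_n(\widehat A)-\mathcal Q_n(A^\circ)\le o_\PP(1).
\]
Thus $\sqrt n(\widehat W_n-I_d)=A^\circ+o_\PP(1)$, and~\eqref{eq:scores} gives the limit law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

\begin{proof}
Suppose that every source other than $S_1$ has an atom. Arrange the rows of $W=\widehat W_n$ as in Theorem~\ref{thm:clt}, and write $W_j=W_{jj}e_j+u_j$ with $u_j\perp e_j$. By Theorem~\ref{thm:recovery}, $W\to I_d$ in probability. When $W_{jj}>0$, we have $1-W_{jj}\le\|u_j\|^2$. We use~\eqref{eq:psi} for the first row, and Lemma~\ref{lem:local}(iii) with homogeneity for the others. For some $a>0$, with probability tending to one,
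\[
0\ge\sum_j\bigl(\hm(W_j)-\hm(e_j)\bigr)\ge a\sum_{j\ge2}\|u_j\|-\sum_j\bigl(\|\Psi_j\|+\hm(e_j)\|u_j\|\bigr)\|u_j\| .
\]
The factors in the last parentheses are $o_\PP(1)$. By orthogonality, $\|u_1\|^2=\sum_{j\ge2}W_{j1}^2\le\sum_{j\ge2}\|u_j\|^2$. So all the $u_j$ vanish with probability tending to one.

Conversely, let $S_j$ and $S_k$ be atomless, with $j\ne k$. Their samples almost surely have no ties. Along rotations of the $(j,k)$ plane, $\sum_l\hm(W_l)$ is then differentiable at $I_d$, with derivative $\Psi_{jk}-\Psi_{kj}$. If $\rho(\widehat W_n)=0$, then $I_d$ is a minimizer and $\xi_{jk}=0$. By~\eqref{eq:scores} and $m_jm_k<1$, the probability of this tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}}\label{pf:causal}

\begin{proof}
Here $X$ is an invertible linear image of $S$. The symbols $P$, $P_n$, $m$, $\hm$ and $\mathcal E_n$ refer to $S$ and its sample. Let $\widehat\Sigma:=\frac1n\sum_iS^{(i)}S^{(i)\top}$.

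For an order $\sigma$, the standardized residuals are obtained by Gram--Schmidt orthonormalization of $X_{\sigma(1)},\dots,X_{\sigma(d)}$. At the population level they equal $QS$ for some $Q\in\Od$. If $\widehat\Sigma\succ0$, their sample versions equal $L^{-1}QS$, where $LL^\top=Q\widehat\Sigma Q^\top$ is the Cholesky factorization. By~\eqref{eq:basic},
\[
G(\sigma)=2d-2\sum_jm(Q_j),\qquad \widehat G_n(\sigma)=2d-2\sum_j\hm\bigl((L^{-1}Q)_j\bigr).
\]
The coordinates of $L^{-1}QS$ are orthonormal in $L^2(P_n)$. So the $j$-th coordinate of $QS-L^{-1}QS$ has norm $\|(L-I_d)_j\|$ in that space. Since $\hm$ is a seminorm bounded by the $L^2(P_n)$ norm,
\[
|\widehat G_n(\sigma)-G(\sigma)|\le\mathcal E_n+2\sqrt d\,\|L-I_d\|_F .
\]
On the event $\widehat\Sigma\succeq I_d/2$, the inequalities $x\ge1+\log x$ and $x-1-\log x\le(x-1)^2/x$ give, for all orders at once,
\[
\|L-I_d\|_F^2=\tr\widehat\Sigma+d-2\sum_jL_{jj}\le\tr\widehat\Sigma-d-\log\det\widehat\Sigma\le2\|\widehat\Sigma-I_d\|_F^2 .
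\]
Moreover, $\E\|\widehat\Sigma-I_d\|_F^2\le\E\|S\|^4/n\le M_4^4d^2/n$. With~\eqref{eq:pp}, this event contributes at most $CM_4^2d\sqrt\Delta$ to the expectation.

For its complement, let $K:=M_4^2$ and $\varphi_\theta(x):=\min\{(\theta^\top x)^2,K^2\}$. For unit $\theta$ we have $P\varphi_\theta\ge1-M_4^4/(4K^2)=3/4$. Symmetrization and contraction give $\E\sup_{\|\theta\|\le1}(P-P_n)\varphi_\theta\le4K\sqrt\Delta$. By Markov's inequality, $\widehat\Sigma\succeq I_d/2$ fails with probability at most $16K\sqrt\Delta$. Both objectives lie in $[0,2d]$, so the first claim follows.

Finally, $\hat\sigma_n\notin\mathcal I^\star$ implies $\max_\sigma|\widehat G_n(\sigma)-G(\sigma)|\ge\Gamma/2$, and Markov's inequality gives the second claim.
\end{proof}

\end{document}
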